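# The Free Parameter of Unified Momentum Acts as a Batch Size: A Tight $\epsilon^{-15/4}$ Rate for Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The *stochastic unified momentum* (SUM) method has a free parameter $s$. Three of its values give the stochastic gradient (SG), heavy-ball (SHB) and Nesterov (SNAG) methods. This paper asks which value of $s$ is best, and answers the question for non-convex objectives with Lipschitz gradient and Hessian. However they are tuned, SG, SHB and SNAG need $\Omega(\epsilon^{-4})$ steps to produce an iterate with gradient norm at most $\epsilon$. With $s$ of order $\sigma^2/\epsilon^2$, where $\sigma^2$ is the noise variance, SUM needs only $O(\epsilon^{-15/4})$ steps. It uses constant parameters and one sample per step, with no restarts, normalization or averaging. We prove a matching lower bound for every method that weights past gradients according to their age, and show that no other order of $s$ attains it. We also determine the optimal trade-off between the accuracy of the iterates and that of an averaged output. The rates match in all problem parameters, without logarithmic factors.

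## 1 Introduction

Momentum entered optimization through the heavy-ball method of Polyak [1964] and the accelerated method of Nesterov [1983]. Their stochastic versions are now standard tools for training neural networks. Yan et al. [2018] placed both, together with SG, in one family indexed by a scalar $s\ge0$. With momentum constant $\beta$, the values $s=0$, $s=1$ and $s=1/(1-\beta)$ give SHB, SNAG and SG. They proved the same $O(\epsilon^{-4})$ complexity for all three, and concluded that momentum does not speed up training.

In their analysis, $s$ serves to treat three known methods at once. Their experiments also try $s=0.5$ and $s=2$, with little effect on training speed. This leaves three questions. (i) Does the family contain a method of a faster order than its three named members? (ii) If so, how should $s$ be chosen? (iii) Would a larger family, for example one with several momentum buffers, be faster still?

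Under smoothness alone, no algorithm improves on $\epsilon^{-4}$ [Arjevani et al., 2023]. We therefore add the usual assumption of a Lipschitz Hessian. Our results are as follows.

- With $s\asymp\sigma^2/\epsilon^2$, a typical iterate of SUM has gradient norm at most $\epsilon$ after $O(\epsilon^{-15/4})$ steps.
- This rate is optimal among all methods in which the weight of a past gradient depends only on its age.
- SG, SHB and SNAG need $\Omega(\epsilon^{-4})$ steps for every step size and momentum constant. Within SUM, the optimal rate forces $s\asymp\sigma^2/\epsilon^2$.
- If the iterates must reach accuracy $\delta$ and an averaged output must reach accuracy $\epsilon$, the optimal complexity is $\Theta(\epsilon^{-7/4}\delta^{-2})$ for $\epsilon\le\delta\lesssim\epsilon^{7/8}$. The three classical methods need $\Omega(\epsilon^{-2}\delta^{-2})$ steps.

## 2 More Related Work

The $O(\epsilon^{-4})$ bound for SG is due to Ghadimi and Lan [2013]. Drori and Shamir [2020] showed that, for a range of step sizes, the iterates of SG cannot do better even on quadratics. With a Lipschitz Hessian, the optimal order over general methods is $\epsilon^{-7/2}$ [Arjevani et al., 2020]. The methods known to attain it certify points other than those at which they evaluate gradients. They average the iterates [Fang et al., 2019; Cutkosky et al., 2023; Zhang and Cutkosky, 2024], or they normalize the step and query a separate extrapolated sequence [Cutkosky and Mehta, 2020]. Like Yan et al., we are mainly concerned with the iterates themselves. We know of no earlier $o(\epsilon^{-4})$ guarantee in this setting for the iterates of a linear method with constant parameters.

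SUM is a reparameterization of the three-parameter family studied by Lessard et al. [2016] and of quasi-hyperbolic momentum [Ma and Yarats, 2019]. Gitman et al. [2019] computed its stationary variance on quadratics, where intermediate members can have less noise. Related benefits and trade-offs are known for least squares and strongly convex quadratics [Kidambi et al., 2018; Mohammadi et al., 2022]. Mixing the current gradient with a slow momentum buffer has also been useful in practice [Morwani et al., 2025]. Recent unified analyses treat convergence under smoothness alone [Wang and Yurtsever, 2026] and algorithmic stability [Lei et al., 2026].

Our proofs borrow several ideas. The upper bound uses an energy function to localize the trajectory, and then splits the space by the spectrum of a frozen Hessian. This follows the deterministic $\epsilon^{-7/4}$ analyses of Jin et al. [2018] and Li and Lin [2022]. The new step is a noise estimate that runs forward in time on stable modes and backward on unstable ones.

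The lower bounds combine the chain function of Carmon et al. [2020] with a noisy quadratic, as used by Drori and Shamir. They also use the fact that stability over an interval of curvatures forces a transfer function to omit a ray. This is the gain-margin argument of Tannenbaum [1980], applied to optimization by Ugrinovskii et al. [2023]. The new step is Lemma 1, which turns a bound on the noise into a bound on the weights.

Section 3 fixes the setting, and Section 4 explains the role of $s$. Section 5 states the upper and lower bounds. All proofs are in the appendix.

## 3 Momentum Methods and Fixed-Weight Methods

### 3.1 Notations and Setup

Fix $\Delta,L,\rho,\sigma>0$. An *instance* consists of a twice differentiable function $f$ in any finite dimension, an initial point $x_0$, and stochastic gradients $\mathcal G_k=\nabla f(x_k)+\xi_k$ for $k\ge0$. With $f_*=\inf f$, we require
$$
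f(x_0)-f_*\le\Delta,\qquad \|\nabla^2f(x)\|\le L,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|,
$$
and $\mathbb E_k\xi_k=0$, $\mathbb E_k\|\xi_k\|^2\le\sigma^2$. Here $\mathbb E_k$ conditions on everything before $\xi_k$ is drawn. The function $f$ may be an empirical risk or, with fresh samples, a population risk. We do not assume bounded gradients.

We use two tolerances: $\delta$ for the iterates, and $\epsilon$ for an output computed from them. The main case is $\delta=\epsilon$. Define
$$
\mu=\sqrt{\rho\epsilon},\qquad \kappa=\frac L\mu,\qquad D=\frac{\Delta\mu}{\epsilon^2},\qquad B=\frac{\sigma^2}{\delta^2}.
$$
The two complexities to be compared are
$$
DB\kappa=\frac{\Delta L\sigma^2}{\epsilon^2\delta^2}
\qquad\text{and}\qquad
DB\sqrt\kappa=\frac{\Delta L^{1/2}\rho^{1/4}\sigma^2}{\epsilon^{7/4}\delta^2}. \tag{1}
$$

The letters $c,C$, with or without subscripts, denote positive absolute constants. In the proofs, $X\lesssim Y$ means $X\le CY$. For a sufficiently large $C_0$, we assume
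$$
\epsilon\le\delta\le\kappa^{1/4}\epsilon,\qquad \kappa\ge C_0,\qquad B\ge2\sqrt\kappa,\qquad D\ge C_0(\kappa+\log B). \tag{2}
$$
For fixed $\Delta,L,\rho,\sigma$, the first condition implies the other three once $\epsilon$ is small.

### 3.2 Stochastic Momentum Methods

For $\alpha>0$, $\beta\in[0,1)$ and $s\ge0$, SUM starts from $y_0^s=x_0$ and iterates
$$
y_{k+1}=x_k-\alpha\mathcal G_k,\qquad y^s_{k+1}=x_k-s\alpha\mathcal G_k,\qquad x_{k+1}=y_{k+1}+\beta(y^s_{k+1}-y^s_k).
$$
We write $\theta=1-\beta$ and $S=s\beta$, and call $\gamma=\alpha/\theta$ the effective step size.

A *fixed-weight method* is any method of the form
$$
x_k=x_0-\sum_{j=1}^k\eta_j\mathcal G_{k-j}. \tag{3}
$$
The weights are arbitrary real numbers. They may depend on $\Delta,L,\rho,\sigma,\epsilon,\delta$ and on the planned number of steps. By Lemma 2 of Yan et al. [2018], SUM is the fixed-weight method with
$$
\eta_j=\gamma(1-\beta^j)+\alpha s\beta^j=\gamma\bigl(1-(1-s\theta)\beta^j\bigr). \tag{4}
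$$

## 4 A Look-Ahead View of SUM

It is convenient to write SUM as a heavy ball that evaluates its gradient about $s$ steps ahead.

**Proposition 1.** *Let $u_0=x_0$, $v_0=0$, and*
$$
v_{k+1}=\beta v_k-\alpha\mathcal G_k,\qquad u_{k+1}=u_k+v_{k+1}. \tag{5}
$$
*Then the iterates of SUM satisfy $x_k=u_k+Sv_k$.*

**Remark:** The following picture motivates our tuning, but is not used in the proofs. In a direction of curvature $h>0$, put $a=\alpha h$. Looking ahead raises the friction from $\theta$ to $\theta+aS$. For small steps, the stationary mean square of the gradient is of order
$$
\sigma^2\,\frac{a(1+aS^2)}{\theta+aS}.
$$
If $aS^2\le1$, this is $O(\sigma^2/S)$, however large the effective step size is. Thus $s$ reduces the noise in the iterates as a batch size would.

Next we describe how a general fixed-weight method responds to noise. Define formal power series
$$
K(z)=\sum_{j\ge1}\eta_jz^j,\qquad \Psi_h(z)=\frac{hK(z)}{1+hK(z)}=\sum_{j\ge1}\psi_j(h)z^j .
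$$
For $f(x)=\frac h2\|x\|^2$, taking generating functions in (3) gives
$$
\nabla f(x_k)=\Bigl(1-\sum_{j=1}^k\psi_j(h)\Bigr)\nabla f(x_0)-\sum_{j=1}^k\psi_j(h)\xi_{k-j}. \tag{6}
$$
We call the method *$\nu$-quiet up to time $N$* if $\sum_{j\le N}\psi_j(h)^2\le\nu$ for all $h\in[0,L]$. The distance it can travel in $n$ steps is governed by $\Lambda(n)=\sum_{j\le n}|\eta_j|$. The next lemma relates the two notions.

**Lemma 1.** *Let $0<\nu\le1$, and let $n,N$ be positive integers with $4N^4e^{-N/n}\le1$. If a fixed-weight method is $\nu$-quiet up to time $N$, then*
$$
L\Lambda(n)\le C(1+\nu n)^2 .
$$

**Remark:** SG with step size of order $\nu/L$ has $L\Lambda(n)\asymp\nu n$. At the same noise level, no choice of weights can do more than square this growth. The lemma assumes nothing about the signs or the decay of the weights.

## 5 Convergence Analysis of SUM

### 5.1 Main results

**Theorem 1.** (Convergence of SUM) *Assume (2), and run SUM with*
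$$
s=B,\qquad \alpha=\frac1{16Ls^2},\qquad 1-\beta=\frac1{8s\sqrt\kappa}.
$$
*For every instance and every integer $T\ge2DB\sqrt\kappa$,*
$$
\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla f(x_k)\|\le C\delta,\qquad
\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla f(\bar x_k)\|\le C\epsilon .
$$
*Here $\bar x_k=\frac1W\sum_{j=k}^{k+W-1}x_j$, and $W=\lceil C_W/\theta\rceil\le T$ for an absolute constant $C_W$.*

**Remark:** (i) Take $\delta=\epsilon$ and rescale $\epsilon$ by a constant. Then a uniformly random iterate has expected gradient norm at most $\epsilon$ after
$$
O\bigl(\Delta L^{1/2}\rho^{1/4}\sigma^2\epsilon^{-15/4}\bigr)
$$
steps.

(ii) The tuning satisfies $1\ll s\ll1/(1-\beta)$. It lies between SNAG and SG and is far from both. Its effective step size is $\sqrt\kappa/(2LB)$, whereas SG must use order $1/(LB)$ to keep the same noise level.

(iii) At the other end, $\delta=\kappa^{1/4}\epsilon$, the number of steps is $O(\Delta\rho^{1/2}\sigma^2\epsilon^{-7/2})$. One run then has the minimax rate $T^{-2/7}$ at its averages and the classical rate $T^{-1/4}$ at its iterates.

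### 5.2 Lower Bound Analysis

Let $\tau$ be the first $k$ at which both of the following hold:

- $\|\nabla f(x_k)\|\le\delta$;
- some point of $x_0+\operatorname{span}\{\mathcal G_0,\dots,\mathcal G_{k-1}\}$ has gradient norm at most $\epsilon$.

The second condition allows any averaging rule, even one that knows $f$. For $\delta=\epsilon$, $\tau$ is simply the first time an iterate has gradient norm at most $\epsilon$.

**Theorem 2.** (Optimality among fixed-weight methods) *Assume (2). For every fixed-weight method there is an instance on which $\tau\ge cDB\sqrt\kappa$ with probability at least $0.99$.*

**Remark:** This matches Theorem 1. Apply that theorem with horizons $T$ and $3T$, after dividing both tolerances by a large constant. By Markov's inequality, with probability at least $0.99$ there is an accurate average $\bar x_k$ with $k<T$ and an accurate iterate with index in $[2T,3T)$. Hence $\tau=O(DB\sqrt\kappa)$ for the tuned SUM.

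**Theorem 3.** (Other values of $s$) *Assume (2). For SUM with any $\alpha>0$, $\beta\in[0,1)$ and $s\ge0$, there is an instance on which, with probability at least $0.99$,*
$$
\tau\ge
\begin{cases}
c\,DB\kappa, & \text{if } s\le2^{-14}B\ \text{ or }\ s\ge1/(1-\beta),\\[2pt]
c\,D\min\{B\kappa,\sqrt{sB\kappa}\}, & \text{otherwise.}
\end{cases}
$$

**Remark:** (i) The first case includes SHB, SNAG and SG, even when $\beta$ depends on $\epsilon$. By (1), each is slower than the tuned SUM by a factor $\Omega(\sqrt\kappa)$.

(ii) As $\kappa\to\infty$, the complexity $O(DB\sqrt\kappa)$ requires $s\asymp B$. The best $s$ is therefore, up to constants, the batch size that would reduce the noise to level $\delta$.

**More Discussion.** The proofs of Yan et al. bound the time average of the *squared* gradient norm. No analysis of that quantity can reveal the speed-up.

**Proposition 2.** *Let $\epsilon^2<L\Delta/4$. Take $f(x)=Lx^2/2$ on $\mathbb R$, with $f(x_0)=\Delta$ and independent noise of variance $\sigma^2$. If a fixed-weight method satisfies $\frac1T\sum_{k<T}\mathbb E|f'(x_k)|^2\le\epsilon^2$, then $T\ge\Delta L\sigma^2/(16\epsilon^4)$.*

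The reason is that a short period of large gradients can dominate the mean square while contributing little to the mean in Theorem 1.

## 6 Conclusion

Under a Lipschitz Hessian, the free parameter of SUM changes the order of convergence. Setting it to the batch size one would otherwise need improves the complexity of the iterates from $\epsilon^{-4}$ to $\epsilon^{-15/4}$, and no fixed weighting of past gradients does better. Our lower bounds do not cover time-varying or adaptive weights. We have also not determined the best rate for $\min_k\mathbb E\|\nabla f(x_k)\|^2$.

## A Proof of Proposition 1

Unrolling (5) gives
$$
v_k=-\alpha\sum_{j=1}^k\beta^{j-1}\mathcal G_{k-j},\qquad u_k=x_0-\gamma\sum_{j=1}^k(1-\beta^j)\mathcal G_{k-j}.
$$
Thus $u_k+s\beta v_k$ has the form (3) with the weights (4). ∎

## B Proof of Lemma 1

The hypothesis implies $n<N$. Put $r=e^{-1/n}$, and let $K_N$ and $\Psi_{h,N}$ be the truncations of $K$ and $\Psi_h$ at degree $N$.

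**1. An omitted ray.** The coefficient $\psi_j$ is a polynomial in $h$ of degree at most $j$, with $\psi_j'(0)=\eta_j$. It is bounded by $\sqrt\nu$ on $[0,L]$ for $j\le N$. Markov's inequality for polynomials gives $L|\eta_j|\le2j^2\sqrt\nu$.

Since $(1+hK)(1-\Psi_h)=1$, we have
$$
(1+hK_N)(1-\Psi_{h,N})=1+E_h,
$$
where $E_h$ consists of the terms of $-hK_N\Psi_{h,N}$ of degree greater than $N$. For $|z|\le r$ and $h\in[0,L]$,
$$
|E_h(z)|\le r^N\cdot2N^3\sqrt\nu\cdot N\sqrt\nu\le\nu/2 .
$$
Hence $1+hK_N(z)\neq0$ for all $h\in[0,L]$, which means that $1+LK_N(z)\notin(-\infty,0]$. The principal square root $p=\sqrt{1+LK_N}$ is therefore analytic near the closed disc $|z|\le r$. It satisfies $\operatorname{Re}p>0$ and $p(0)=1$.

**2. The coefficients of the square root.** Let
$$
\phi=1-p^{-2}=\frac{\Psi_{L,N}+E_L}{1+E_L}.
$$
Its Taylor coefficients up to degree $N$ are those of $\Psi_L$, and $|\phi|\le2|\Psi_{L,N}|+\nu$. By Parseval's identity, the mean of $|\phi|^2$ on the circle $|z|=r$ is at most $9\nu$.

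The harmonic function $U=\operatorname{Re}(p-1-\phi/2)$ satisfies $U\ge-5|\phi|^2$. Where $|\phi|\le1/2$, this follows from the binomial series for $p=(1-\phi)^{-1/2}$. Where $|\phi|>1/2$, positivity of $\operatorname{Re}p$ gives $U\ge-1-|\phi|/2\ge-5|\phi|^2$.

The mean of $U$ on the circle is $U(0)=0$. So the mean of $|U|$ is twice that of its negative part, and is at most $90\nu$. Taking Fourier coefficients, the Taylor coefficients $p_j$ of $p$ satisfy
$$
|p_j-\psi_j(L)/2|\le180\,\nu\, r^{-j}\le180e\,\nu\qquad(1\le j\le n).
$$

**3. Squaring.** By Cauchy–Schwarz,
$$
\sum_{j=0}^n|p_j|\le1+\tfrac12\sqrt{\nu n}+180e\,\nu n\le500(1+\nu n).
$$
Since $p^2=1+LK_N$, we have $L\Lambda(n)\le\bigl(\sum_{j=0}^n|p_j|\bigr)^2$. ∎

## C Proof of Theorem 1

The tuning and (2) give $s\ge1$, $\beta\ge7/8$, and
$$
\alpha Ls^2=\tfrac1{16},\quad \alpha\mu=4\theta^2,\quad \gamma=\frac{4\theta}\mu,\quad s\theta\le\tfrac18,\quad \gamma L\le\tfrac14,\quad \theta\sigma^2\le\frac{\epsilon^2}8,\quad T\ge\frac D{4\theta}=\frac{\Delta}{\gamma\epsilon^2}. \tag{7}
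$$
We need two lemmas. The first shows that the velocity is small on average. The second converts this into a bound on the gradient.

**Lemma 2.** *Let $\chi=1-s\theta$ and $V_k=f(x_k)-f_*+\frac{\chi}{2\alpha}\|v_k\|^2$. For every integer $m\ge T$,*
$$
\max_{k\le m}\mathbb EV_k\le2m\gamma\epsilon^2,\qquad \sum_{k<m}\mathbb E\|v_k\|^2\le3m\gamma^2\epsilon^2 .
$$

*Proof.* By Proposition 1, $x_{k+1}-x_k=\beta\chi v_k-\eta_1\mathcal G_k$, where $\eta_1=\alpha(1+S)$. Note that $\eta_1\ge\alpha$ and $L\eta_1^2\le4L\alpha^2s^2=\alpha/4$. With $g=\nabla f(x_k)$, smoothness and (5) give
$$
\mathbb E_kf(x_{k+1})\le f(x_k)+\beta\chi\langle g,v_k\rangle-\eta_1\|g\|^2+L\|v_k\|^2+\tfrac\alpha4\|g\|^2+\tfrac\alpha8\sigma^2,
$$
$$
\frac{\chi}{2\alpha}\mathbb E_k\|v_{k+1}\|^2\le\frac{\chi\beta^2}{2\alpha}\|v_k\|^2-\beta\chi\langle g,v_k\rangle+\tfrac\alpha2(\|g\|^2+\sigma^2).
$$
In the sum, the inner products cancel and the coefficient of $\|g\|^2$ is negative. Also
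$$
\frac{\chi(1-\beta^2)}{2\alpha}-L\ge\frac3{4\gamma}-\frac1{4\gamma}.
$$
Therefore
$$
\mathbb E_kV_{k+1}\le V_k-\frac{\|v_k\|^2}{2\gamma}+\alpha\sigma^2 .
$$
Sum over $k$, using $V_k\ge0$, $V_0\le\Delta\le m\gamma\epsilon^2$ and $\alpha\sigma^2\le\gamma\epsilon^2/8$. ∎

For a symmetric matrix $H$, write $|H|=(H^2)^{1/2}$. Define
$$
q_k=\nabla f(u_k),\qquad H_k=\nabla^2f(u_k),\qquad Q_k=\|q_k\|+\alpha^{-1/2}\bigl\||H_k|^{1/2}v_k\bigr\| .
$$

**Lemma 3.** *Let $W\ge1/\theta$ and $b\ge0$ be integers. Let $J=\{b,\dots,b+3W-1\}$, let $J'$ be its middle third, and put $R=\bigl(3W\sum_{k\in J}\|v_k\|^2\bigr)^{1/2}$. Then*
$$
\sum_{t\in J'}\mathbb EQ_t\le C_1e^{-\theta W/2}\sum_{k\in J}\mathbb EQ_k+C_1W\,\mathbb E\bigl[\mu R+\rho R^2+\delta\bigr],
$$
*where $C_1$ is an absolute constant, independent of $W$.*

*Proof.* **1. Freezing the Hessian.** Put $H=H_b$. Cauchy–Schwarz gives $\sum_{k\in J}\|v_k\|\le R$. Hence $\|u_k-u_b\|\le R$ and $\|H_k-H\|\le\rho R$ on $J$. Define errors $e_k,e_k'$ by
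$$
q_{k+1}=q_k+Hv_{k+1}+e_k,\qquad \nabla f(x_k)=q_k+SHv_k+e'_k. \tag{8}
$$
For $k,k+1\in J$, the Lipschitz Hessian gives
$$
\|e_k\|\le\rho R\|v_{k+1}\|,\qquad \|e_k'\|\le\rho(R+S\|v_k\|)S\|v_k\|.
$$
Summing over these $k$ and using $s\le W$,
$$
\sum\|e_k\|\le\rho R^2,\qquad \sum\|e_k'\|\le2s\rho R^2 . \tag{9}
$$
The velocity update becomes
$$
v_{k+1}=\beta v_k-\alpha(q_k+SHv_k+e_k'+\xi_k). \tag{10}
$$

Let $\widetilde Q_k$ be $Q_k$ with $H$ in place of $H_k$. We have $H_k^2\preceq2H^2+2\rho^2R^2I\preceq2(|H|+\rho RI)^2$. The square root is operator monotone, so $|H_k|\preceq\sqrt2(|H|+\rho RI)$. The same holds with $H$ and $H_k$ exchanged. Thus each of $Q_k,\widetilde Q_k$ is at most twice the other plus $2\sqrt{\rho R/\alpha}\,\|v_k\|$. By (7), these extra terms sum over $J$ to at most
$$
2\sqrt{\rho R^3/\alpha}=\theta^{-1}\sqrt{\mu R\cdot\rho R^2}\le W(\mu R+\rho R^2).
$$
It therefore suffices to prove the lemma for $\widetilde Q$.

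**2. Flat directions.** Let $P$ project onto the eigenspaces of $H$ with eigenvalues in $[-\mu,\mu]$. By (8) and (9), $\|P(q_k-q_t)\|\le\mu R+\rho R^2$ for $k,t\in J$. Rearranging (10),
$$
q_k=\frac{v_k-v_{k+1}}\alpha-\frac{v_k}\gamma-SHv_k-e_k'-\xi_k .
$$
For $t\in J'$, apply $P$ and average over $t\le k<t+W$. Since $\alpha W\ge\gamma$, $\gamma W\ge4/\mu$ and $s\le W$, we obtain
$$
\|Pq_t\|\lesssim\mu R+\rho R^2+\frac{\|v_t\|+\|v_{t+W}\|}{\gamma}+\Bigl\|\frac1W\sum_{k=t}^{t+W-1}\xi_k\Bigr\| .
$$
The last term has expectation at most $\sigma/\sqrt W\le\delta$. Moreover,
$$
\alpha^{-1/2}\bigl\||H|^{1/2}Pv_t\bigr\|\le\frac{2\|v_t\|}\gamma,\qquad \sum_{k\in J}\frac{\|v_k\|}\gamma\le W\mu R.
$$
So the flat directions contribute at most $CW\,\mathbb E[\mu R+\rho R^2+\delta]$ to $\sum_{t\in J'}\mathbb E\widetilde Q_t$.

**3. Modes in the curved directions.** Work in an orthonormal eigenbasis of $H$, and fix a coordinate whose eigenvalue satisfies $|h|>\mu$. In this step, the symbols in (8) and (10) denote that coordinate. Put
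$$
a=\alpha h,\qquad \omega=\sqrt{|a|},\qquad \lambda=\theta+a(1+S).
$$
By (7), $2\theta<\omega\le1/(4s)$, and so $|\lambda|\le\omega$. The roots $\zeta_\pm$ of
$$
\zeta^2+\lambda\zeta+a=0 \tag{11}
$$
therefore satisfy $\omega/2\le|\zeta_\pm|\le2\omega$ and $|\zeta_+-\zeta_-|\ge\omega$.

For either root, let $r=\min\{|1+\zeta|,|1+\zeta|^{-1}\}$. There are two cases.

- If $a>0$, the roots are complex conjugates and $r^2=|1+\zeta|^2=1-\theta-aS$.
- If $a<0$, the roots are real and of opposite signs, and $r^2\le1-\omega/2$ for each.

In both cases $1-r^2\ge\max\{\theta,s\omega^2/2\}$. Consequently
$$
r\le e^{-\theta/2},\qquad |\zeta|\le\frac1{2s},\qquad \frac{|\zeta|^2}{1-r^2}\le\frac8s . \tag{12}
$$

For each root, define the mode $w_k=q_k-(\zeta+a)v_k/\alpha$. By (8), $w_{k+1}=q_k+e_k-\zeta v_{k+1}/\alpha$. Equation (11) is equivalent to $\zeta(\beta-aS)=(1+\zeta)(\zeta+a)$, so substituting (10) yields
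$$
w_{k+1}=(1+\zeta)w_k+\iota_k,\qquad \iota_k=\zeta\xi_k+\zeta e_k'+e_k . \tag{13}
$$
Since $|\zeta_\pm+a|\le3\omega$ and $|\zeta_+-\zeta_-|\ge\omega$, the sum $|w_k^+|^2+|w_k^-|^2$ is within absolute constant factors of $q_k^2+|h|v_k^2/\alpha$. Let $Y_k$ collect both modes of all curved coordinates. Then $\|Y_k\|$ is within absolute constant factors of the curved part of $\widetilde Q_k$.

**4. Solving forward and backward.** For $t\in J'$, solve (13) as
$$
w_t=
\begin{cases}
(1+\zeta)^Ww_{t-W}+\sum_{k=t-W}^{t-1}(1+\zeta)^{t-1-k}\iota_k, & |1+\zeta|<1,\\[3pt]
(1+\zeta)^{-W}w_{t+W}-\sum_{k=t}^{t+W-1}(1+\zeta)^{t-1-k}\iota_k, & |1+\zeta|>1.
\end{cases}
$$
All powers here have modulus at most one. By (9) and (12),
$$
\|Y_t\|\le e^{-\theta W/2}\bigl(\|Y_{t-W}\|+\|Y_{t+W}\|\bigr)+C\rho R^2+\|Z_t\|, \tag{14}
$$
where $Z_t=\sum_{k\in J}A_{t,k}\xi_k$ collects the noise terms.

The linear maps $A_{t,k}$ are functions of $H$, which is known before $\xi_b$ is drawn. Hence the summands of $Z_t$ are orthogonal martingale differences, including those with $k\ge t$. Summing the geometric series for each mode and using (12) gives
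$$
\sum_{t\in J'}\|A_{t,k}\xi\|^2\le\frac{16}s\|\xi\|^2\qquad\text{for every vector }\xi.
$$
Thus $\sum_{t\in J'}\mathbb E\|Z_t\|^2\le48W\sigma^2/s=48W\delta^2$, and so $\sum_{t\in J'}\mathbb E\|Z_t\|\le7W\delta$. Summing (14) over $t\in J'$ and adding the bound of Step 2 proves the lemma. ∎

*Proof of Theorem 1.* Choose $C_W\ge1$ with $3C_1e^{-C_W/2}\le1/2$, and set $W=\lceil C_W/\theta\rceil$. By (2) and (7), $W\le T$ and $\gamma W\lesssim1/\mu$. Let $n=\lceil T/W\rceil$ and $m=(n+2)W$, so that $T+W\le m\le4T$.

**The iterates.** We first bound individual terms. Smoothness gives $\|\nabla f(x_k)\|^2\le2LV_k$ and $\|q_k\|\le\|\nabla f(x_k)\|+Ls\|v_k\|$. Also $\|v_k\|^2\le3\alpha V_k$. Hence $Q_k\lesssim\sqrt{LV_k}$. By Lemma 2 and (7),
$$
W\max_{k<m}\mathbb EQ_k\lesssim\frac{\epsilon\sqrt{LT\gamma}}{\theta}=2\epsilon\sqrt{\frac{T\kappa}{\theta}}\le4T\epsilon\sqrt{\frac\kappa D}\lesssim T\epsilon. \tag{15}
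$$

Apply Lemma 3 with $b=0,W,\dots,(n-1)W$, and write $R_b$ for the corresponding $R$. Each index lies in at most three of the sets $J$. Lemma 2 therefore gives
$$
\frac1n\sum_b\mathbb ER_b^2\lesssim W^2\gamma^2\epsilon^2\lesssim\frac{\epsilon^2}{\mu^2},
\qquad\text{so}\qquad
\frac1n\sum_b\mathbb E[\mu R_b+\rho R_b^2]\lesssim\epsilon .
$$
The sets $J'$ cover $\{0,\dots,m-1\}$ except for $2W$ indices, which (15) handles. Adding the inequalities yields
$$
\sum_{k<m}\mathbb EQ_k\le\frac12\sum_{k<m}\mathbb EQ_k+CT\delta .
$$
The sum is finite by (15), so it is at most $2CT\delta$. Finally,
$$
\|\nabla f(x_k)\|\le\|q_k\|+s\|H_kv_k\|+\rho s^2\|v_k\|^2\le Q_k+\rho W^2\|v_k\|^2 .
$$
By Lemma 2, the last term has average expectation $O(\rho\epsilon^2/\mu^2)=O(\epsilon)$. This proves the first bound.

**The averages.** Let sums run over $k\le j<k+W$. Expanding the gradient at $\bar x_k$, the linear terms cancel, so
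$$
\Bigl\|\nabla f(\bar x_k)-\frac1W\sum_j\nabla f(x_j)\Bigr\|
\le\frac\rho{2W}\sum_j\|x_j-\bar x_k\|^2
\le\frac\rho{2W}\sum_j\|x_j-u_k\|^2
\le2\rho W\sum_j\|v_j\|^2 .
$$
By (5),
$$
\frac1W\sum_j\nabla f(x_j)=\frac{v_k-v_{k+W}}{\alpha W}-\frac1{\gamma W}\sum_jv_j-\frac1W\sum_j\xi_j .
$$
Take expected norms and average over $k<T$. All velocity terms in these two displays are $O(\epsilon)$ by Lemma 2. The noise term is at most $\sigma\sqrt\theta\le\epsilon$. ∎

## D Proof of Theorem 2

We use the following published construction.

**Lemma 4.** (Carmon et al. [2020], Lemmas 2 and 3; constants from Arjevani et al. [2023], Lemma 2) *There is an absolute constant $\ell_2\ge1$ such that, for each $M\ge1$, some smooth $F_M:\mathbb R^M\to\mathbb R$ has the following properties.*

1. *$F_M(0)-\inf F_M\le12M$.*
2. *Its gradient is $152$-Lipschitz, its Hessian is $\ell_2$-Lipschitz, and $\|\nabla F_M(x)\|_\infty\le23$ for all $x$.*
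3. *If $i\ge0$ and $|x_j|\le1/2$ for all $j>i$, then $\partial_jF_M(x)=0$ for all $j>i+1$.*
4. *If $x_M=0$, then $\|\nabla F_M(x)\|>1$.*

From now on, let $M=\lfloor D/(12\sqrt{\ell_2})\rfloor$ and $\nu=2/B$. By (2), $M-1\gtrsim D$ and $\nu\le1$. Given a fixed-weight method, call an integer $n\in[0,B\kappa]$ *admissible* if the method is $\nu$-quiet up to time $(M-1)n$. The value $n=0$ is always admissible.

Condition (2) also gives $4(MB\kappa)^4\le e^{M-1}$. So for every admissible $n$, Lemma 1 with $N=(M-1)n$ shows that
$$
L\Lambda(m)\le C_2(1+m/B)^2\qquad(0\le m\le n). \tag{16}
$$

**Lemma 5.** *Let $0\le n_*\le B\kappa$. Suppose that $L\Lambda(n)\le\kappa/46$ for every admissible $n\le n_*$. Then there is an instance on which $\tau\ge(M-1)n_*$ with probability at least $0.99$.*

*Proof.* Let $n$ be the largest admissible integer with $n\le n_*$, and put $N=(M-1)(n+1)$. Define
$$
\ell=\sqrt{\ell_2}\,\epsilon/\mu,\qquad f_1(x)=\epsilon\ell\,F_M(x/\ell).
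$$
From $x_0=0$, the initial gap is at most $12M\epsilon\ell\le\Delta$. The Hessian of $f_1$ is $\rho$-Lipschitz and has norm at most $152\mu\le L$. Run the method on $f_1$ with exact gradients.

We claim that for $0\le i\le M-1$, the gradients $\mathcal G_k$ with $k<i(n+1)$ vanish in all coordinates $j>i$. For $i=0$ there is nothing to prove. Assume the claim for $i$, and let $k<(i+1)(n+1)$. In a coordinate $j>i$, only the weights $\eta_1,\dots,\eta_n$ can multiply a nonzero entry in (3). That coordinate of $x_k$ therefore has absolute value at most $23\epsilon\Lambda(n)\le\ell/2$. Property 3 gives the claim for $i+1$.

Thus $\mathcal G_0,\dots,\mathcal G_{N-1}$ all have last coordinate zero. By Property 4, every point in their span has gradient norm greater than $\epsilon$. Hence $\tau>N$. If $n+1>n_*$, the proof is complete.

Otherwise $n+1$ is not admissible, so some $h\in[0,L]$ has $\sum_{j\le N}\psi_j(h)^2>\nu$. Take
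$$
f(x,y)=f_1(x)+\tfrac h2\|y\|^2,\qquad y\in\mathbb R^d,\quad y_0=0,
$$
with independent $\mathcal N(0,\sigma^2I/d)$ noise in the $y$ block only. This is a valid instance. The two blocks evolve separately, so we still have $\tau>N$.

By (6), for each $k\ge N$ the gradient in the $y$ block is an isotropic centered Gaussian with mean squared norm greater than $\sigma^2\nu=2\delta^2$. By Chebyshev's inequality, its norm is at most $\delta$ with probability at most $8/d$. For large $d$, a union bound over $N\le k\le(M-1)n_*$ completes the proof. ∎

*Proof of Theorem 2.* Take $n_*=cB\sqrt\kappa$. By (16), every admissible $n\le n_*$ satisfies $L\Lambda(n)\le2C_2(1+c^2\kappa)$. This is at most $\kappa/46$ when $c$ is small and $C_0$ is large. Now apply Lemma 5. ∎

## E Proof of Theorem 3

For SUM, the explicit weights let us sharpen (16).

**Lemma 6.** *For SUM and every admissible $n$:*

1. *If $s\theta\ge1$, then $L\Lambda(n)\lesssim1+n/B$.*
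2. *If $0<s\theta<1$, then $L\Lambda(n)\lesssim1+n/B+n^2/(sB)$.*
3. *If $s\theta<1$ and $s\le2^{-14}B$, then $L\Lambda(n)\lesssim1+n/B$.*

*Proof.* Let $m_0=\lceil B\rceil$. If $n\le m_0$, all three claims follow from (16). So assume $n>m_0$. Then (16) gives $L\Lambda(m_0)\lesssim1$. The weights (4) are positive.

**1.** If $s\theta\ge1$, the weights are nonincreasing. Hence $\Lambda(n)\le(n/m_0)\Lambda(m_0)$.

**2.** If $s\theta<1$, then $0\le\eta_{j+1}-\eta_j\le\alpha\beta^j$. Therefore
$$
L\eta_1\lesssim1/B,\qquad \eta_j\le\eta_1+\alpha\min\{n,1/\theta\}\quad(j\le n). \tag{17}
$$
Also $\eta_1=\alpha(1+s-s\theta)\ge\alpha s$. For $s>0$, this gives $\Lambda(n)\le\eta_1(n+n^2/s)$.

**3.** Let $m=\min\{n,\lfloor1/\theta\rfloor\}$. By (17), it suffices to show that $\alpha Lm\lesssim1/B$.

Suppose first that $m\le m_0$. Then $m=\lfloor1/\theta\rfloor$ and $\theta m_0\ge1/2$. For $j\ge m_0/2$ we have $\eta_j\ge\gamma(1-e^{-1/4})$. Hence
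$$
\alpha m\le\gamma\lesssim\Lambda(m_0)/m_0\lesssim1/(LB).
$$

Now suppose that $m>m_0$, and assume for contradiction that $\alpha Lm\ge2^{13}/B$. Choose $h\in(0,L]$ with $a=\alpha h=2^{13}/(Bm)$. By (2) we may assume $B\ge2^{14}$, so that $1+S\le2^{-13}B$. With $\lambda=\theta+a(1+S)$ and $\omega=\sqrt a$, we have
$$
a(1+S)\le\frac1m,\qquad \lambda\le\frac2m,\qquad \frac{64}m\le\omega\le1,\qquad \lambda(1+S)\le\frac12 .
$$
The roots of (11) are thus nonreal and have modulus $\omega$. Let $\zeta$ be one of them, and put $z_0=1+\zeta$. Then $1-2/m\le|z_0|^2\le1$ and $|1-z_0^2|=\omega|2+\zeta|\ge\omega$.

From (4),
$$
K(z)=\frac{\alpha z(1+S-Sz)}{(1-z)(1-\beta z)},\qquad
\Psi_h(z)=\frac{az(1+S-Sz)}{1-(2-\lambda)z+(1-\lambda+a)z^2}.
$$
So there is $A\in\mathbb C$ with $\psi_{j+1}(h)=\operatorname{Re}(Az_0^j)$ for all $j\ge0$. The first two coefficients give
$$
\operatorname{Re}(A\zeta)=\psi_2(h)-\psi_1(h)=a\bigl(1-\lambda(1+S)\bigr)\ge a/2,
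$$
and hence $|A|\ge\omega/2$. Using $(1-2/m)^m\ge1/16$, we get
$$
\sum_{j=1}^m\psi_j(h)^2\ge\frac{|A|^2}2\Bigl(\sum_{j=0}^{m-1}|z_0|^{2j}-\frac2{|1-z_0^2|}\Bigr)\ge\frac a8\Bigl(\frac m{16}-\frac m{32}\Bigr)=\frac{32}B>\nu .
$$
Since $m\le n$, this contradicts the admissibility of $n$. ∎

*Proof of Theorem 3.* In the first case of the theorem, take $n_*=cB\kappa$ and use parts 1 and 3 of Lemma 6. In the second case, take $n_*=c\min\{B\kappa,\sqrt{sB\kappa}\}$ and use part 2. In both cases, every admissible $n\le n_*$ satisfies $L\Lambda(n)\le C(1+c\kappa)$. This is at most $\kappa/46$ when $c$ is small and $C_0$ is large. Now apply Lemma 5. ∎

## F Proof of Proposition 2

Write $\psi_j=\psi_j(L)$. By (6),
$$
\mathbb E|f'(x_k)|^2=2L\Delta\Bigl(1-\sum_{j\le k}\psi_j\Bigr)^2+\sigma^2\sum_{j\le k}\psi_j^2 .
$$
The second term is nondecreasing in $k$, so the hypothesis gives $\sum_{j\le T/2}\psi_j^2\le2\epsilon^2/\sigma^2$.

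For $0\le k\le\min\{T/2,\sigma^2/(8\epsilon^2)\}$, Cauchy–Schwarz then gives $|\sum_{j\le k}\psi_j|\le1/2$. For these $k$, the first term is at least $L\Delta/2$. Hence
$$
T\epsilon^2\ge\frac{L\Delta}2\min\Bigl\{\frac T2,\frac{\sigma^2}{8\epsilon^2}\Bigr\}.
$$
Since $\epsilon^2<L\Delta/4$, the minimum cannot equal $T/2$. Therefore $T\ge\Delta L\sigma^2/(16\epsilon^4)$. ∎
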